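# Martingale Continuation for Optimizing and Tracking Markov Reward Processes with Drifting Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth finite-state Markov reward processes whose average reward is a possibly nonconcave function of a control vector and depends on an unknown, drifting parameter in $[0,1]^d$. We show that $\varepsilon$-stationary controls for $n$ parameter values can be computed together far more cheaply than separately. If warm-started gradient ascent visits the values in a suitable random order, the worst-case bound for one problem grows only by a factor $O(\log^2 n)$ for $d=2$ and $O(n^{1-2/d})$ for $d\ge3$. For gradient oracles, with unrestricted control dimension and $n\lesssim\varepsilon^{-d}$, the exponent $1-2/d$ is optimal.

Given a simulator of the model and $d\le2$, a total of $\tilde O(\varepsilon^{-3})$ simulated transitions yields $\varepsilon$-stationary controls for *all* parameter values. Up to logarithms, this is the variance-reduced bound for one known value. Suppose also that the parameter is identifiable under every control and moves by at most a known $\delta$ per transition. Then $\tilde O(1/\delta)$ simulated transitions, spent once, keep the mean-square gradient at the minimax order $\delta^{2/3}$ at every time after an initial block.

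## INTRODUCTION

Simulation-based gradient methods tune the policy of a large Markov chain without solving its dynamic program (Marbach and Tsitsiklis, 2001), but they need the parameters of the model. In (Campos-Náñez, 2009), such a method is coupled with a recursive estimator of a scalar parameter. An experiment there suggests that constant stepsizes can follow a slow drift, although no tracking bound is proved. The classical alternative keeps a control ready for every parameter value and looks up the current estimate (Borkar and Varaiya, 1982). Such a table, which we call a *schedule*, appears to require solving a whole family of problems. We ask what it really costs.

Tracking is well understood for strongly concave objectives (Benveniste et al., 1990; Cutler et al., 2023). The complexity results for solution paths in (Giesen et al., 2012; Ndiaye et al., 2019) concern global approximate solutions of convex or otherwise structured problems. Without concavity, a local maximum can disappear as the parameter moves. Existing guarantees then bound the gradient on average over time, in terms of the total variation of the objective (Guan et al., 2024; Lin et al., 2024).

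The same reasoning applies to continuation, where each problem is started from the solution of the preceding one (Allgower and Georg, 1990). It multiplies the bound for one problem by the length of a path through the parameter values. For $n$ points in $[0,1]^d$, that length can be of order $n^{1-1/d}$ (Few, 1955).

We show that length is the wrong measure. A parameter step of size $h$ can lose order $h$ in reward, but a step with conditional mean zero loses only order $h^2$ in expectation. Our main geometric result is that any $n$ points can be put in a random order that is close to a martingale. Its total conditional drift is at most a constant times

$$
\Psi_d(n)=\begin{cases}1,&d=1,\\ (1+\log n)^2,&d=2,\\ n^{1-2/d},&d\ge3.\end{cases}
$$

For smooth objectives, the resulting bounds for an $\varepsilon$-stationary schedule on the whole cube are as follows, with logarithms omitted.

| Method | Exact gradients | Simulated transitions |
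|---|---|---|
| One known parameter | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| Separate problems on a grid | $\varepsilon^{-d-2}$ | $\varepsilon^{-d-3}$ |
| Warm-started sweep | $\varepsilon^{-d-1}$ | $\varepsilon^{-d-2}$ |
| Martingale continuation | $\varepsilon^{-\max(2,d)}$ | $\varepsilon^{-\max(3,d+1)}$ |

Several ingredients are borrowed. Random-walk drift is known to be easier to follow than steady drift (Benveniste et al., 1990), and simulated tempering moves a parameter at random for a different purpose (Marinari and Parisi, 1992). Our construction combines the equal-volume cells of (Aurenhammer et al., 1998) with the area-over-length weights of (Christ et al., 1982). The resulting matrix also appears as a Hessian in optimal transport (Kitagawa et al., 2019). To our knowledge, the ordering theorem and the complexity bounds derived from it are new.

We first describe the model and estimate its parameter. We then develop the optimization method and give a regenerative instance of it. The last part contains lower bounds and the tracking result.

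## MARKOV REWARD PROCESSES WITH DRIFTING PARAMETERS

Consider a chain on $S=\{1,\dots,N\}$ with transition probabilities $p_{ij}(u,\theta)$ and rewards $g_i(u,\theta)$. The control is $u\in\mathbb R^K$ and the parameter is $\theta\in\Theta=[0,1]^d$. Write $v=(u,\theta)$, and let $\lambda(v)$ be the long-run average reward when $v$ is held fixed. The model can be simulated at any $v$, and the derivatives of $p_{ij}$ and $g_i$ can be evaluated. All norms are Euclidean or operator norms.

**Assumption 1.** The chain is irreducible for every $v$. Each $p_{ij}$ is either identically zero or bounded below by a positive constant.

**Assumption 2.** The functions $p_{ij}$ and $g_i$ are bounded and twice continuously differentiable in $v$, with bounded first and second derivatives.

Fix a state $i^*$ and let $T$ be its return time. From any state, $i^*$ is reached within $N$ steps with probability bounded away from zero. Hence there is a constant $\Lambda$ with

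$$P_v(T>k)\le\Lambda e^{-k/\Lambda}\quad\text{for all }v,k.$$

We enlarge $\Lambda$ so that it also bounds $|g_i|$ and the first two derivatives of $g_i$ and of $\log p_{ij}$, for allowed transitions.

Below, $c$ and $C$ are positive constants that depend only on $d$, $\Lambda$ and the smoothness bound $L$ introduced next. They have no other dependence on $K$ or $N$. Primed constants may depend on the whole model.

### Regenerative Estimates

For a cycle $\xi=(i_0,\dots,i_T)$ from $i^*$ to its first return, let $P_v(\xi)$ be its probability. Put $G=\sum_{k<T}g_{i_k}(v)$ and $z=\nabla_u\log P_v(\xi)$, and define

$$
H(v,\xi)=(G,\;T,\;\nabla_uG+Gz,\;Tz),\qquad
D(v,\xi)=\nabla_vH+H\,(\nabla_v\log P_v)^{\top}.
$$

Let $R=E_vG$ and $\tau=E_vT\ge1$.

**Lemma 3.** Under Assumptions 1–2, we have $|H|\le CT^2$, $\|D\|\le CT^3$, and

$$M(v):=E_vH=(R,\tau,\nabla_uR,\nabla_u\tau).$$

There is an $L$, depending only on $\Lambda$, that bounds $2|\lambda|$ and the first two derivatives of $\lambda$. Moreover, $\nabla_u\lambda=\Phi(M)$, where

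$$\Phi(R,\tau,a,b)=\frac a{\max(\tau,1)}-\frac{Rb}{\max(\tau,1)^2}.$$

*Proof.* The function $G$, and the first two derivatives of $G$ and $\log P_v$, are bounded by $\Lambda T$. This gives the bounds on $H$ and $D$.

In the series $R=\sum_\xi P_v(\xi)G$ and $\tau=\sum_\xi P_v(\xi)T$, the finitely many cycles of length $k$ contribute at most $Ck^3P_v(T=k)$ to each derivative of order at most two. The differentiated series therefore converge uniformly and are bounded. Termwise differentiation gives the formula for $M$. The remaining claims follow from the renewal-reward identity $\lambda=R/\tau$. ∎

### Estimation of the Drifting Parameter

The real system moves according to $p_{ij}(u_t,\theta^*_t)$. The path $\theta_t^*\in\Theta$ may depend on the past in any way, subject to $|\theta^*_{t+1}-\theta^*_t|\le\delta$. The next assumption is used only for estimation and tracking.

**Assumption 4.** For some $c'>0$ and all $u,\theta,\theta'$,
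$$\sum_{i,j}\bigl(p_{ij}(u,\theta)-p_{ij}(u,\theta')\bigr)^2\ge c'|\theta-\theta'|^2.$$

Hold a control $u$ fixed during a block of $W$ transitions starting at time $s$. Let $Y_{ij}$ count the transitions from $i$ to $j$, and put $Y_i=\sum_jY_{ij}$. Let $\hat\theta\in\Theta$ minimize

$$Q(\theta)=\sum_{i,j}\bigl(Y_{ij}-Y_ip_{ij}(u,\theta)\bigr)^2.$$

**Lemma 5.** Under Assumptions 1, 2 and 4, $E|\hat\theta-\theta^*_s|^2\le C'(W^{-1}+\delta^2W^2)$.

*Proof.* Each $Y_{ij}-Y_ip_{ij}(u,\theta_s^*)$ is a sum of $W$ bounded martingale differences and a term of size at most $C'\delta W^2$. Thus $EQ(\theta^*_s)\le C'(W+\delta^2W^4)$. Since $Q(\hat\theta)\le Q(\theta^*_s)$, the triangle inequality and Assumption 4 give

$$c'(\min_iY_i)^2\,|\hat\theta-\theta^*_s|^2\le4Q(\theta^*_s).$$

Whatever the parameter does, each state is visited in any $N$ consecutive steps with conditional probability bounded below. Hence $\min_iY_i\ge c'W$ outside an event of probability $C'e^{-c'W}$. On that event the squared error is at most $d$. Taking expectations proves the claim. ∎

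## ADAPTIVE OPTIMIZATION

We now treat a general objective. By Lemma 3, the average reward is a special case.

**Assumption 6.** The function $f:\mathbb R^K\times\Theta\to\mathbb R$ is twice continuously differentiable, with
$$|\nabla_\theta f|\le L,\qquad\|\nabla^2f\|\le L,\qquad \sup f-f(0,\theta)\le L\ \text{ for all }\theta.$$

An *$\varepsilon$-schedule* on $A\subseteq\Theta$ is a map $U$ with $|\nabla_uf(U(\theta),\theta)|\le\varepsilon$ for every $\theta\in A$.

An *ascent procedure* receives $(u,\theta)$ and returns a control $u'$ with $f(u',\theta)\ge f(u,\theta)$. It may remember earlier calls and use its own independent random numbers, but it does not see later parameter values. Given an ordering $\theta_1,\dots,\theta_n$ of a finite set $A$, we run

$$u_0=0,\qquad u_j=\mathrm{Ascent}(u_{j-1},\theta_j).\tag{1}$$

For a random ordering, put $\Delta_j=\theta_{j+1}-\theta_j$ and define its *mean variation*

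$$V=\sum_{j<n}E\,\bigl|E[\Delta_j\mid\theta_1,\dots,\theta_j]\bigr|.$$

For a deterministic ordering, $V$ is the length of the path. In general, summing $|\theta_{j+1}|^2-|\theta_j|^2=|\Delta_j|^2+2\theta_j\cdot\Delta_j$ and taking expectations gives

$$\sum_{j<n}E|\Delta_j|^2\le d+2\sqrt d\,V.\tag{2}$$

The following two theorems are the basis of the method.

**Theorem 7.** Every set of $n$ points in $[0,1]^d$ has a random ordering with $V\le C_d\Psi_d(n)$, where $C_d$ depends only on $d$.

**Theorem 8.** Use the ordering of Theorem 7 in (1). Under Assumption 6, every ascent procedure satisfies

$$E\sum_{j=1}^n\bigl[f(u_j,\theta_j)-f(u_{j-1},\theta_j)\bigr]\le C\,\Psi_d(n).$$

*Proof of Theorem 8.* The sum equals

$$f(u_n,\theta_n)-f(0,\theta_1)-\sum_{j<n}\bigl[f(u_j,\theta_{j+1})-f(u_j,\theta_j)\bigr].$$

By Taylor's theorem, the $j$th bracket is at least $\nabla_\theta f(u_j,\theta_j)\cdot\Delta_j-\frac L2|\Delta_j|^2$. The control $u_j$ depends only on $\theta_1,\dots,\theta_j$ and on random numbers independent of the ordering. Inside the expectation of the linear term, we may therefore replace $\Delta_j$ by $E[\Delta_j\mid\theta_1,\dots,\theta_j]$. By (2), the expected sum is at most $L(1+V+d/2+\sqrt d\,V)$. ∎

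Theorem 8 bounds the total improvement over all $n$ problems. It therefore bounds the work of any local method whose iterations each secure a fixed improvement.

### Construction of the Ordering

The points of $A$ may be clustered at many scales, so a walk to nearest neighbors need not be balanced. We instead give each point an equal share of an auxiliary cube and let the shares determine the walk. Put $\kappa(n)=1+\log n$ for $d=2$, and $\kappa(n)=n^{1-2/d}$ for $d\ge3$. In this subsection, constants depend only on $d$.

**Lemma 9.** Let $d\ge2$ and let $A\subset[0,1]^d$ have $n$ points. There is an irreducible continuous-time Markov chain on $A$, with symmetric rates $q_{xy}$, such that

$$\frac1n\sum_{x}\Bigl|\sum_yq_{xy}(y-x)\Bigr|\le2d,\qquad\frac1n\sum_xh_x\le C\kappa(n).\tag{3}$$

Here $h_x$ is the mean time to hit $x$ from a uniform starting point.

*Proof.* **Cells.** Let $\Omega=[0,1]^d$. For $w\in\mathbb R^A$, define

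$$\Omega_x=\{z\in\Omega:\ x\cdot z-w_x\ge y\cdot z-w_y\text{ for all }y\in A\}.$$

The function

$$w\mapsto\int_\Omega\max_x\,(x\cdot z-w_x)\,dz+\frac1n\sum_xw_x$$

is differentiable, because ties have measure zero. Its partial derivatives are $1/n-\operatorname{vol}\Omega_x$. It is unchanged when a constant is added to all the $w_x$, and it is at least $\max_xw_x/n$ when $\min_xw_x=0$. It therefore has a minimizer. At a minimizer, the cells $\Omega_x$ are convex polytopes of volume $1/n$ that tile $\Omega$.

**Rates.** For $x\ne y$, let $a_{xy}$ be the $(d-1)$-dimensional area of $F_{xy}=\Omega_x\cap\Omega_y$, and set

$$q_{xy}=\frac{n\,a_{xy}}{|x-y|},\qquad b_x=\sum_{y\neq x}a_{xy}\frac{y-x}{|y-x|}.$$

The outer unit normal of $\Omega_x$ on $F_{xy}$ is $(y-x)/|y-x|$. The outer normal of a polytope integrates to zero over its boundary. Thus $|b_x|$ is at most the area of $\Omega_x\cap\partial\Omega$, and $\sum_x|b_x|\le2d$. This is the first inequality in (3).

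Let $\mu$ be the measure that equals $|x-y|$ times area on each face $F_{xy}$. Summing over unordered pairs, its total mass is

$$\sum_{\{x,y\}}a_{xy}|x-y|=-\sum_xx\cdot b_x\le2d^{3/2}.\tag{4}$$

**A potential inequality.** For $\varphi:A\to\mathbb R$, let $\bar\varphi$ be its average and put

$$\mathcal E(\varphi)=\sum_{\{y,y'\}}\frac{a_{yy'}}{|y-y'|}\bigl(\varphi(y)-\varphi(y')\bigr)^2,\qquad k_x(\zeta)=n\int_{\Omega_x}|z-\zeta|^{1-d}\,dz.$$

We claim that

$$|\varphi(x)-\bar\varphi|^2\le C\,\mathcal E(\varphi)\int k_x^2\,d\mu.\tag{5}$$

The argument adapts the usual potential estimate (Gilbarg and Trudinger, 1983, Lemma 7.16). Regard $\varphi$ as a function on $\Omega$ that equals $\varphi(y)$ on $\Omega_y$. Its integral is $\bar\varphi$, since the cells have equal volumes.

Fix $z$ in the interior of $\Omega_x$. For almost every $z'\in\Omega$, the segment $[z,z']$ passes between cells only through faces of positive area, and it crosses each at most once. So $|\varphi(z)-\varphi(z')|$ is at most the sum of the jumps across those faces.

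The points $z'$ whose segment crosses a face $F$ lie in the cone from $z$ through $F$, within distance $\sqrt d$ of $z$. Their volume is at most $C$ times the solid angle of $F$, and hence at most $C\int_F|z-\zeta|^{1-d}d\zeta$. Integrating over $z'$ and averaging over $z\in\Omega_x$ gives

$$|\varphi(x)-\bar\varphi|\le C\sum_{\{y,y'\}}|\varphi(y)-\varphi(y')|\int_{F_{yy'}}k_x(\zeta)\,d\zeta.$$

The Cauchy–Schwarz inequality, with weights $|y-y'|$, proves (5). In particular, $\mathcal E(\varphi)=0$ forces $\varphi$ to be constant, so the chain is irreducible.

**Hitting times.** Let $\varphi(y)$ be the mean time to hit $x$ from $y$. Then $\varphi(x)=0$, $\bar\varphi=h_x$, and

$$\sum_{y'}q_{yy'}\bigl(\varphi(y)-\varphi(y')\bigr)=1\qquad(y\ne x).$$

Multiplying by $\varphi(y)/n$ and summing over $y$ gives $\mathcal E(\varphi)=h_x$. Hence (5) yields

$$h_x\le C\int k_x^2\,d\mu.\tag{6}$$

Fix $\zeta\in\Omega$ and let $r=n^{-1/d}$. Split $k_x(\zeta)=k'_x+k''_x$ according to whether $|z-\zeta|\le r$ or $|z-\zeta|>r$. For the first part,

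$$\frac1n\sum_x(k'_x)^2\le n\Bigl(\int_{|z-\zeta|\le r}|z-\zeta|^{1-d}dz\Bigr)^2\le Cnr^2\le C\kappa(n).$$

For the second, Jensen's inequality on each cell gives

$$\frac1n\sum_x(k''_x)^2\le\int_{r<|z-\zeta|\le\sqrt d}|z-\zeta|^{2-2d}dz\le C\kappa(n).$$

Averaging (6) over $x$ and using (4) completes the proof. ∎

*Proof of Theorem 7.* For $d=1$, use increasing order. For $d\ge2$, proceed in phases. If $m$ points remain, construct the chain of Lemma 9 on those points. Start it uniformly and run it for time $2C\kappa(m)$, with $C$ as in (3). Append the points it visits to the ordering, in order of first visit, and remove them.

Each phase removes at least one point. By (3) and Markov's inequality, it leaves at most $m/2$ points in expectation. The number $m_k$ remaining after $k$ phases thus satisfies $Em_k\le n2^{-k}$.

Concatenate the phases into one process $X$, kept constant after the last phase. Write $X=X_0+\mathcal M+Z$. Here $Z$ accumulates the drift $\sum_yq_{X_sy}(y-X_s)\,ds$ within phases and the jumps between phases, so $\mathcal M$ is a martingale. The rates are symmetric, so each phase is stationary. By (3), a phase with $m$ points contributes at most $4dC\kappa(m)+\sqrt d$ to the expected total variation of $Z$.

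The first-visit times $\sigma_j$ are bounded stopping times, and $\theta_j=X_{\sigma_j}$. Optional stopping gives

$$E[\Delta_j\mid\theta_1,\dots,\theta_j]=E[Z_{\sigma_{j+1}}-Z_{\sigma_j}\mid\theta_1,\dots,\theta_j].$$

Therefore $V$ is at most the expected total variation of $Z$, and

$$V\le C\sum_{k\ge0}E\bigl[\kappa(m_k);\,m_k\ge1\bigr].$$

For $d\ge3$, Jensen's inequality bounds the sum by $\sum_k(n2^{-k})^{1-2/d}\le Cn^{1-2/d}$. For $d=2$, it is at most $\kappa(n)\sum_k\min(1,n2^{-k})\le C(1+\log n)^2$. ∎

The ordering depends only on $A$. Constructing it uses no gradients or simulations of the model, and we do not count its cost.

### An Instance of the Algorithm

At the current $(u,\theta)$, obtain an estimate $\hat F$ of $\nabla_uf$. If $|\hat F|\le3\varepsilon/4$, return $u$. Otherwise perform the update

$$u\leftarrow u+\frac{\varepsilon}{2L}\,\frac{\hat F}{|\hat F|}\tag{7}$$

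and repeat. Call an estimate *accurate* if its error is at most $\varepsilon/4$.

**Lemma 10.** Under Assumption 6, suppose all estimates are accurate. Then (1) and (7), with the ordering of Theorem 7, produce an $\varepsilon$-schedule on $A$. The total number $J$ of updates satisfies $EJ\le C\Psi_d(n)\varepsilon^{-2}$.

*Proof.* A returned control has gradient norm at most $\varepsilon$. At an update, the directional derivative is at least $|\hat F|-\varepsilon/4\ge\varepsilon/2$. The objective therefore increases by at least $\varepsilon^2/(4L)-\varepsilon^2/(8L)=\varepsilon^2/(8L)$. Every call terminates because $f$ is bounded above. Theorem 8 now bounds $EJ$. ∎

For $f=\lambda$ we take $\hat F=\Phi(\hat M)$, where $\hat M$ is a running estimate of $M(v)$. It uses recursive variance reduction (Fang et al., 2018) in the second-derivative form of (Shen et al., 2019), applied to moves of both $u$ and $\theta$.

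Fix integers $B$ and $\ell$. Let $H^\ell$ and $D^\ell$ be $H$ and $D$ multiplied by $1\{T\le\ell\}$. A *refresh* sets $\hat M$ to the average of $H^\ell$ over $B$ new cycles at the current point. We refresh at the start, and after any move that takes the distance traveled since the last refresh above 1. After any other move $v\to v'$, we set

$$\hat M\leftarrow\hat M+\frac1b\sum_{k=1}^bD^\ell(v_k,\xi_k)\,(v'-v),\qquad b=\lceil B|v'-v|\rceil.\tag{8}$$

The points $v_k$ are independent and uniform on $[v,v']$, and $\xi_k$ is a new cycle simulated at $v_k$.

### Complexity of the Algorithm

**Theorem 11.** Let $\varepsilon,\beta\in(0,1/2)$, let $A\subseteq\Theta$ be nonempty, and put $\Psi=\Psi_d(\min(|A|,\varepsilon^{-d}))$. An $\varepsilon$-schedule on $A$ can be computed with probability at least $1-\beta$ at the following expected costs.

(a) Under Assumption 6, with exact gradients: $C\Psi\varepsilon^{-2}$ evaluations.

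(b) Under Assumption 6, with an unbiased gradient oracle of mean-square error at most $\sigma^2$: $C\Psi\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2})\log\frac1{\beta\varepsilon}$ calls.

(c) For $f=\lambda$ under Assumptions 1–2: $C\Psi\varepsilon^{-3}\log\frac1{\beta\varepsilon}$ simulated transitions.

*Proof.* **Reduction.** If $|A|>\varepsilon^{-d}$, take a grid of at most $C\varepsilon^{-d}$ points that comes within $\varepsilon/(2L)$ of every parameter value. An $(\varepsilon/2)$-schedule on the grid extends, by nearest-point lookup, to an $\varepsilon$-schedule on $\Theta$. We may thus assume that $n=|A|\le C\varepsilon^{-d}$. In every dimension, this implies

$$\Psi_d(n)\le C\Psi,\qquad n\le C\Psi\varepsilon^{-2}.\tag{9}$$

The algorithm uses $J+n$ gradient estimates, so (a) follows from Lemma 10.

**Restarts.** For (b) and (c), we abandon an attempt when $J$ would exceed $C_1\Psi\varepsilon^{-2}$, or when the distance traveled by $\theta$ would exceed $C_1\Psi/\varepsilon$. We repeat independent attempts until one is completed. An attempt makes at most $C\Psi\varepsilon^{-2}$ moves of $v$, of total length at most $C\Psi/\varepsilon$. We will arrange that

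$$P(\text{an attempt uses an inaccurate estimate})\le\beta/2.\tag{10}$$

For the analysis, couple an attempt with a run that is never abandoned and replaces each inaccurate estimate by the exact gradient. Lemma 10 applies to that run. By (2) and (9),

$$E\sum_j|\Delta_j|\le\Bigl(n\sum_jE|\Delta_j|^2\Bigr)^{1/2}\le C\Psi/\varepsilon.$$

For large $C_1$, Markov's inequality shows that the corrected run respects both limits with probability at least $3/4$. The two runs agree until an inaccurate estimate occurs or the attempt is abandoned. Given (10), an attempt is therefore completed with probability at least $1/2$, and completed incorrectly with probability at most $\beta/2$. The output is incorrect with probability at most $\beta$, and at most two attempts are needed on average.

**Part (b).** We use median selection (Nemirovski and Yudin, 1983). Form $k$ independent averages of $\lceil1+576\sigma^2/\varepsilon^2\rceil$ calls each. Each has error at most $\varepsilon/12$ with probability at least $3/4$. Outside an event of probability $e^{-ck}$, more than half have this accuracy. In that case some average lies within $\varepsilon/6$ of more than half of them, and any such average is accurate. Taking $k=\lceil C\log(1/(\beta\varepsilon))\rceil$ gives (10) and the stated cost.

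**Part (c).** The function $M$ is bounded and $\Phi$ is Lipschitz on bounded sets. Hence there is a $c_0>0$ such that $|\hat M-M|\le c_0\varepsilon$ makes $\hat F$ accurate. Let $M^\ell=E_vH^\ell$. By the tail bound on $T$, we can take $\ell=\lceil C\log(1/\varepsilon)\rceil$ so that $|M^\ell-M|\le c_0\varepsilon/2$.

Differentiating a finite sum gives $\nabla_vM^\ell=E_vD^\ell$. The increment in (8) therefore has conditional mean $M^\ell(v')-M^\ell(v)$. From one refresh to the next, the errors $\hat M-M^\ell(v)$ are values of a martingale with one increment per simulated cycle. By Lemma 3, these increments are bounded by $C\ell^3/B$. The refresh contributes at most $C/B$ to the sum of conditional variances. A move of length $h$ contributes at most $Ch^2/b\le Ch/B$. The moves have total length at most 1, so the whole sum is at most $C/B$.

We use the following consequence of (Pinelis, 1994, Theorem 3.4). If a Hilbert-space martingale starts at zero, has increments bounded by $a$, and has conditional variances summing to at most $s^2$, then its norm ever reaches $r$ with probability at most

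$$2\exp\bigl(-r^2/(2s^2+2ar/3)\bigr).$$

Take $r=c_0\varepsilon/2$ and note that $\ell^3\varepsilon\le C$. The probability of an inaccurate estimate between consecutive refreshes is at most $2e^{-cB\varepsilon^2}$. There are at most $C\Psi/\varepsilon$ refreshes, so

$$B=\Bigl\lceil C\varepsilon^{-2}\log\frac1{\beta\varepsilon}\Bigr\rceil$$

gives (10). An attempt uses at most $CB\Psi/\varepsilon$ cycles, including the rounding in (8). Each cycle has conditional mean length at most $C$. ∎

## WORST-CASE ILLUSTRATION

Two examples show what the random order gains and how much can be gained at all. For both, $L$ is at least a suitable constant depending on $d$. Let $r=1/\lceil n^{1/d}\rceil$, divide $\Theta$ into cubes of side $r$, and let $A_n$ consist of the centers of $n$ of them.

**Proposition 12.** Let $n\ge2$ and $\varepsilon\le r/10$. For every fixed ordering of $A_n$, there is an $f$ satisfying Assumption 6, with $K=1$, on which (1) and (7) with exact gradients make at least $cn^{1-1/d}\varepsilon^{-2}$ updates.

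*Proof.* Extend the ordering periodically. Let $l_j$ be an affine function with $l_j(\theta_j)=0$, $l_j(\theta_{j+1})=1$ and $|\nabla l_j|\le1/r$. Fix a smooth $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Fix a smooth $\omega$ supported in $[-1,1]$, with $\omega'\le1$ everywhere and $\omega'=1$ on $[-1/4,1/4]$. With $\rho=r/\varepsilon\ge10$, set

$$f(u,\theta)=\varepsilon u+\sum_{j\ge1}\psi_j(u-j\rho,\theta),$$

$$\psi_j(s,\theta)=-r\chi(s+2)\,l_j(\theta)+\bigl(r\chi(s-1)+\varepsilon\omega(s)\bigr)\bigl(l_j(\theta)-1\bigr).$$

Each $\psi_j$ equals 0 for $s\le-2$ and $-r$ for $s\ge2$. It is uniformly bounded together with its first two derivatives. Since $\varepsilon\rho=r$, Assumption 6 holds.

For $u\in[(j-1)\rho-1,\ j\rho+1]$,

$$\partial_uf(u,\theta_j)=\varepsilon\bigl(1-\omega'(u-j\rho)\bigr).$$

This is nonnegative, equals $\varepsilon$ to the left of $j\rho-1$, and vanishes within $1/4$ of $j\rho$. The steps have length $\varepsilon/(2L)<1/2$. By induction, call $j$ stops in $[j\rho-1,\ j\rho+1/4]$. The total number of updates is at least $2L(n\rho-1)/\varepsilon\ge cnr\varepsilon^{-2}$. ∎

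**Theorem 13.** Let $d\ge2$, $\sigma\ge0$ and $1\le n\le c\varepsilon^{-d}$. Suppose a randomized algorithm returns an $\varepsilon$-schedule on $A_n$ with probability at least $3/4$, for every $K$, every $f$ satisfying Assumption 6, and every oracle as in Theorem 11(b). Then on some instance its expected number of calls is at least

$$c\,n^{1-2/d}\,\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2}).$$

This holds even if each call also reveals $f$ and $\nabla_\theta f$ exactly.

*Proof.* We use the hard instance of (Arjevani et al., 2023, Section 4), which extends that of (Carmon et al., 2020). After a change of sign, it has the following properties, with absolute constants. For every integer $k\ge k_0$ and every $p\in(0,1]$, there are a dimension $K$ and a random smooth function $\phi$ on $\mathbb R^K$ such that:

- $|\phi|\le Ck$ and $\|\nabla^2\phi\|\le C$, and hence $|\nabla\phi|\le C\sqrt k$.
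- The function $\phi(u)-|u|^2/10$ has an oracle giving exact values and unbiased gradients of variance at most $C(1/p-1)$.
- For any randomized algorithm, with probability at least $3/4$, this function has gradient norm at least $1/2$ at all of the first $ck/p$ queries.

Take $s=4\varepsilon$, $k=\lfloor r^2/s^2\rfloor$ and $1/p=1+\sigma^2/(Cs^2)$. The condition on $n$ makes $k$ larger than any required constant. Let $\phi_1,\dots,\phi_n$ be independent copies of $\phi$. Choose a smooth $\eta$ supported inside $(-1/2,1/2)^d$, with $0\le\eta\le1$ and $\eta(0)=1$. Writing $A_n=\{x_1,\dots,x_n\}$, define

$$f(u,\theta)=-\frac{|u|^2}{10}+s^2\sum_{j=1}^n\eta\Bigl(\frac{\theta-x_j}r\Bigr)\phi_j(u/s).$$

The summands have disjoint supports in $\theta$. Also $s^2|\phi_j|\le Cr^2$ and $s|\nabla\phi_j|\le Cr$, so Assumption 6 holds. A call at $(u,\theta)$ can be answered by at most one call to one of the $n$ oracles, with variance at most $\sigma^2$.

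Suppose the algorithm makes at most $m$ calls in expectation on every instance. Then some oracle $j$ receives at most $m/n$ calls in expectation. With probability at least $1/2$, it receives at most $4m/n$ calls and the schedule is correct. On this event, $\phi_j-|\cdot|^2/10$ has gradient norm at most $\varepsilon/s=1/4$ at $U(x_j)/s$.

Treat this point as one more query, and treat the other instances as internal randomness. The third property gives $4m/n+1>ck/p$. Hence $m\ge cnk/p$, which is the stated bound. ∎

With exact gradients and $d\ge3$, Theorem 11(a) is thus optimal up to a constant. In particular, a schedule on the whole cube has complexity of order exactly $\varepsilon^{-d}$. For $d=2$, and for the noisy oracles of part (b) with $d\ge2$, the bounds match up to logarithms.

### Tracking Slowly Drifting Parameters

Let $\delta\in(0,1/8)$ be known. Before operation, compute a schedule $U$ on $\Theta$ by Theorem 11(c), with $\varepsilon=\delta^{1/3}$ and $\beta=\varepsilon^2$. Run the real system in blocks of $W=\lceil\delta^{-2/3}\rceil$ transitions. Use any control in the first block. In each later block use $U(\hat\theta)$, where $\hat\theta$ is the estimate from the preceding block.

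**Theorem 14.** Under Assumptions 1, 2 and 4, for every nonanticipating parameter path with steps at most $\delta$,

$$\sup_{t\ge W}E\,|\nabla_u\lambda(u_t,\theta^*_t)|^2\le C'\delta^{2/3}.$$

The expected number of simulated transitions over the entire infinite horizon is at most

$$
\begin{cases}C\delta^{-1}\log(1/\delta),&d=1,\\ C\delta^{-1}\log^3(1/\delta),&d=2,\\ C\delta^{-(d+1)/3}\log(1/\delta),&d\ge3.\end{cases}
$$

Conversely, for every $d$ there is a model satisfying these assumptions with the following property. For every controller, even with unlimited computation, and every $t\ge W$, some such path makes the mean-square gradient at time $t$ at least $c\delta^{2/3}$.

*Proof.* The cost is that of Theorem 11(c). If the schedule is correct, then

$$|\nabla_u\lambda(U(\hat\theta),\theta^*_t)|\le\varepsilon+L|\hat\theta-\theta^*_t|.\tag{11}$$

The parameter moves by at most $2\delta W$ over two blocks, so Lemma 5 gives $E|\hat\theta-\theta^*_t|^2\le C'\delta^{2/3}$. An incorrect schedule contributes at most $L^2\beta$. This proves the upper bound.

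The converse is a standard two-point argument. Take $S=\{0,1\}^d$ and $K=1$. At each step, draw the coordinates independently, with coordinate $k$ equal to 1 with probability $(1+\theta^{(k)})/3$. The reward is $\cos u$ if the first coordinate is 1, and $\sin u$ otherwise. Assumptions 1, 2 and 4 hold. With $q=(1+\theta^{(1)})/3$,

$$\partial_u\lambda=-q\sin u+(1-q)\cos u.$$

The matrix with rows $(-q,1-q)$ and $(-q',1-q')$ has determinant $q'-q$ and norm at most $\sqrt2$. For every $u$, the squared derivatives at $q$ and $q'$ therefore sum to at least $(q-q')^2/2$.

Compare the path $\theta^*_s=0$ with the path $\theta^*_s=\delta(s-t+W)_+e_1$, frozen after time $t$. Both stay in $\Theta$, since $\delta W\le1$. The relative entropy between the two laws of the observations up to time $t$ is at most $C\delta^2W^3\le C$. Two laws with relative entropy at most $C$ satisfy $\int\min(dP,dP')\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). The two risks thus sum to at least $c(\delta W)^2\ge c\delta^{2/3}$. ∎

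Inequality (11) holds for any estimator, including the recursive one in (Campos-Náñez, 2009). It does not require a continuous branch of optima.

## CONCLUSIONS

For smooth parameter dependence, the work of continuation is bounded in terms of the mean variation of the visiting order. Randomization can make this much smaller than the length of any path through the same points. With at most two unknown parameters, stationary controls for every model can be computed within logarithmic factors of the worst-case bound for one model. Under identifiability, this single computation supports minimax tracking indefinitely.

The guarantees concern stationarity rather than global optimality. The method needs a simulator and stores order $\varepsilon^{-d}$ controls, so it suits a small number of unknown parameters. The lower bound of Theorem 13 is for gradient oracles, and we do not claim that the simulation bound in Theorem 11(c) is optimal. The exact logarithmic factor for $d=2$ also remains open.
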